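# NEWTON–LAVRENTIEV REGULARIZATION OF MONOTONE ILL-POSED EQUATIONS UNDER A SCALAR CONDITION IN PLACE OF RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for the Lavrentiev equation $F(x)+\alpha(x-x_0)=y^\delta$, where $F$ is monotone and Fréchet differentiable in a real Hilbert space. Convergence results that are uniform in $\alpha$ usually assume that the range of $F'(x)$ is constant and that the initial error is small. We show that a constant range is unavoidable if the Newton step is to reduce the error by a fixed factor on balls of fixed radius. On thinner domains it can be replaced by one scalar inequality, a relative Hölder condition of exponent $p\in(0,1]$ along lines. No symmetry of $F'$ is needed. This inequality gives convergence of order $1+p$ uniformly in $\alpha$, with an unavoidable logarithm when $p=1$. For $p<1$ it is locally equivalent to the corresponding one-step estimate in the energy norm, required for all skew-adjoint linear perturbations of $F$.

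Suppose that the inequality holds on a ball slightly larger than the one whose diameter joins $x_0$ to the solution $\hat x$, however distant these points are. Then, under source conditions at $\hat x$ of order below $(1+p)/2$, the balancing principle gives the optimal order of accuracy with $O(\ln(1/\delta))$ linear systems. For a known Hölder source condition in that range, $O(\ln\ln(1/\delta))$ systems suffice.

*Key words and phrases:* Ill-posed problems, Lavrentiev regularization, Newton's method, restricted convergence domain, range invariance, balancing principle.

*2020 Mathematics Subject Classification:* 65J15, 65J20, 47H05, 47J06.

## 1. Introduction

This paper deals with the ill-posed equation

$$F(x)=y. \tag{1.1}$$

Throughout, $D$ is an open convex subset of a real Hilbert space $X$, and $F:D\to X$ is Fréchet differentiable and monotone:

$$\langle F(x)-F(u),x-u\rangle\ge0,\qquad x,u\in D. \tag{1.2}$$

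We write $U(x,R)$ for the open ball with center $x$ and radius $R$, and put $D_R=\{x:\overline{U(x,R)}\subseteq D\}$.

Let $\hat x\in D$ solve (1.1), and let the data satisfy $\|y-y^\delta\|\le\delta$ with $\delta>0$. Lavrentiev's method approximates $\hat x$ by the solution $x_\alpha^\delta$ of

$$F(x)+\alpha(x-x_0)=y^\delta,\qquad \alpha>0. \tag{1.3}$$

The Newton step for this equation is

$$G_\alpha(u)=u-(F'(u)+\alpha I)^{-1}\big(F(u)-y^\delta+\alpha(u-x_0)\big). \tag{1.4}$$

One can iterate it with $\alpha$ fixed, or decrease $\alpha$ along the way:

$$u_0=x_0,\qquad u_{k+1}=G_{\alpha_k}(u_k). \tag{1.5}$$

Bakushinsky and Smirnova [4] analyzed (1.5) for Lipschitz continuous $F'$. They require $1/\alpha_{k+1}-1/\alpha_k$ to be bounded, so reaching a parameter $\alpha$ takes at least of order $1/\alpha$ steps. Faster methods and order optimal error bounds are commonly based on the following *range invariance* condition or on variants of it [9, 11, 16, 17].

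**Assumption 1.** *There is $K>0$ such that, for all $x,u\in D$ and $v\in X$, one can write $[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v)$ with $\|\Phi(x,u,v)\|\le K\|v\|\,\|x-u\|$.*

Under this condition, Mahale and Nair [11] allowed geometrically decreasing $\alpha_k$, and George and Elmahdy [7] proved quadratic convergence for fixed $\alpha$. Argyros and George [2] stressed that the condition is hard to check and may fail. They replaced its bound by $L'\|v\|(\|x-x_0\|+\|u-x_0\|)$ and proposed to impose it only on a smaller ball containing the iterates. Their hypothesis still makes the range of $F'(x)$ constant. Their theorem gives a linear rate and needs $\|x_0-\hat x\|\le1/(16L')$.

We develop their idea of restricting the domain, but change its shape as well as its size. We use the following hypotheses in place of Assumption 1.

**Assumption 2.** *There are $p\in(0,1]$ and $r>0$ such that, whenever $u,u+h\in D$ and $\|h\|\le r$,*

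$$|\langle F(u+h)-F(u)-F'(u)h,h\rangle|\le\frac12\Big(\frac{\|h\|}{r}\Big)^p\langle F'(u)h,h\rangle . \tag{1.6}$$

**Assumption 3.** *We have $\|x_0-\hat x\|\le\rho$, and $D$ contains the closed ball with center $(x_0+\hat x)/2$ and radius $\|x_0-\hat x\|/2+3r$.*

Inequality (1.6) concerns only the real functions $t\mapsto\langle F(u+th),h\rangle$. It remains true when $r$ is decreased, and the ratio $\rho/r$ may be arbitrarily large. Our results are as follows.

- Under Assumption 2, Newton's method converges on explicit restricted domains with order $1+p$, up to a logarithm if $p=1$. The constants do not depend on $\alpha$ (Theorem 2.3).
- For $p<1$, Assumption 2 is locally equivalent to the one-step estimate behind this result, required for $F+W$ with every bounded skew-adjoint $W$. For self-adjoint $F'$ it is enough to take $W=0$ (Theorem 3.1).
- A uniform error reduction on balls of fixed radius forces the range of $F'$ to be constant (Theorem 3.2).
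- Under Assumptions 2 and 3 and a source condition at $\hat x$ of order $\nu<(1+p)/2$, method (1.5) attains the accuracy of the linear theory. It needs $O(\ln(1/\delta))$ steps if the source function is unknown (Theorem 5.1), and $O(\ln\ln(1/\delta))$ steps if it is a known power (Theorem 4.4).

**Remark 1.1.** Inequality (1.6) is preserved by sums and holds for every bounded monotone linear operator.

If all derivatives are self-adjoint, Assumption 1 implies (1.6) with $p=1$ and $r=1/K$. Indeed, $E=F'(x)-F'(u)$ then satisfies $\|Eh\|\le K\|x-u\|\,\|F'(u)h\|$. Operator monotonicity of the square root gives $|E|\le K\|x-u\|F'(u)$, and one integrates along a segment.

Without self-adjointness neither assumption implies the other. Example 6.1 satisfies only Assumption 2. Near the origin of the plane, the map $Jx+\|x\|^2x$, with $J$ the rotation through a right angle, satisfies only Assumption 1.

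**Remark 1.2.** The closest earlier work comes from convex optimization. For smooth gradients and $p=1$, (1.6) amounts to the one-dimensional inequality of Bach [3]. In that case Section 2 reduces in substance to the self-concordance theory of Nesterov and Nemirovskii [14], and no logarithm occurs. For generalized self-concordant losses, geometric continuation in $\alpha$ appears in [12] and bounds under source conditions in [13].

The theory in [14] passes from lines to arbitrary directions through the symmetry of the third derivative of the potential. For a general monotone operator, $\langle F''(u)[h,h],h\rangle$ can vanish for all $h$ although $F''(u)\ne0$. Accordingly, self-concordant monotone operators are defined in [14, Chapter 7] by a bound in three independent directions. Our main step, Lemma 2.2, shows that control along lines is nevertheless enough. It combines a discrete form of the identity behind Korn's inequality with Marchaud's doubling argument [6].

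Antonakopoulos and Wright [1] also measure nonsymmetric Newton steps by the symmetric part of the Jacobian. They assume a Lipschitz second derivative, and their step count grows like a power of the inverse accuracy. The variational source conditions of [8] use the scalar quantity in (1.2) to estimate the error of the exact solution of (1.3).

Section 2 contains the convergence proofs and Section 3 the converse results. Error bounds are derived in Section 4, the adaptive algorithm is given in Section 5, and Section 6 contains examples.

## 2. Convergence analysis

Assumption 2 is in force in this section. The letter $C$ denotes constants that depend only on $p$.

For $0<t\le1$ let $\omega(t)=t^p$ if $p<1$, and $\omega(t)=t\ln(e/t)$ if $p=1$. Put $\omega(0)=0$, $\omega(t)=1$ for $t>1$, and $\Omega(t)=t\,\omega(t/r)$. The function $\omega$ is concave and nondecreasing. Hence, for $\lambda\ge1$,

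$$\Omega(t)\le t,\qquad \Omega(\lambda t)\le\lambda^2\Omega(t),\qquad \Omega(s+t)\le4\Omega(s)+4\Omega(t). \tag{2.1}$$

Define

$$T_\alpha(x)=\alpha^{-1}(F(x)-y^\delta)+x-x_0,$$

$$\|h\|_{u,\alpha}^2=\langle T_\alpha'(u)h,h\rangle,\qquad d_\alpha(x,z)^2=\langle T_\alpha(x)-T_\alpha(z),x-z\rangle .$$

We omit $\alpha$ when it is fixed. We call $\|\cdot\|_u$ the energy norm, and write $\|f\|_u^*=\sup\{\langle f,v\rangle:\|v\|_u\le1\}$. Monotonicity gives $\langle F'(u)h,h\rangle\ge0$. Thus $T'(u)$ is invertible, and

$$\|h\|\le\|h\|_u,\qquad \|x-z\|\le d(x,z),\qquad \|T'(u)^{-1}f\|_u\le\|f\|_u^*\le\|f\|. \tag{2.2}$$

For $\beta\le\alpha$ we have $d_\alpha\le d_\beta\le\sqrt{\alpha/\beta}\,d_\alpha$, and likewise for the energy norms. If $u,u+h\in D$ and $\|h\|\le r$, then (1.6) yields

$$\big|d(u,u+h)^2-\|h\|_u^2\big|\le\tfrac12(\|h\|/r)^p\|h\|_u^2\le\tfrac12\|h\|_u^2. \tag{2.3}$$

Second differences are written $\Delta_hT(z)=T(z+h)-2T(z)+T(z-h)$.

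**Lemma 2.1.** *Let $u\in D_r$.*

(a) *If $\|h\|,\|v\|\le r$, then $d(u+h,u+v)^2\le6(\|h\|_u^2+\|v\|_u^2)$. Consequently*
$$d(u+h,u+v)\le4\,d(u+h,u)+4\,d(u,u+v).$$

(b) *If $\|h\|_u\le r$, then $\|\Delta_hT(u)\|_u^*\le6\|h\|_u$.*

(c) *If $\|x-u\|_u\le r/2$, then $\|v\|_x\le8\|v\|_u$ for all $v\in X$.*

**Proof.** After translations we may take $u=0$ and $T(0)=0$. Expanding the inner products gives

$$d(h,v)^2+d(-h,v)^2+\langle\Delta_hT(0),v\rangle=d(0,h)^2+d(0,-h)^2+2d(0,v)^2. \tag{2.4}$$

By (2.3), the right side is at most $3\|h\|_u^2+3\|v\|_u^2$. Adding the identity with $-v$ in place of $v$ cancels the second difference and proves the first bound in (a). The other bound follows from (2.3).

For (b), drop the two squares on the left of (2.4) and let $v$ range over $\|v\|_u=\|h\|_u$.

For (c), scale $v$ so that $\|v\|_u=r/2$. Then (2.3) and (a) give
$$\|v\|_x^2\le2d(x,x+v)^2\le12(r^2/4+r^2)=60\|v\|_u^2.\qquad\blacksquare$$

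Assumption 2 controls a single component of the Taylor remainder. The next lemma recovers all the others.

**Lemma 2.2.** *If $u\in D_r$ and $\|h\|_u\le r/2$, then*

$$\|T(u+h)-T(u)-T'(u)h\|_u^*\le C\,\Omega(\|h\|_u). \tag{2.5}$$

**Proof.** *Step 1: third differences.* We claim that, for $s=\|h\|_u\le r/3$,

$$\|\Delta_hT(u\pm h)-\Delta_hT(u)\|_u^*\le C(s/r)^ps. \tag{2.6}$$

Since $\Delta_{-h}=\Delta_h$, it suffices to treat the plus sign. Take $v$ with $\|v\|_u=s$, and put

$$e(z,w)=\langle\Delta_wT(z),w\rangle,\qquad m(z)=\langle T(z+h)-T(z-h),h\rangle .$$

Collecting separately the terms paired with $v$ and with $h$, one checks that

$$\begin{aligned}2\langle\Delta_hT(z),v\rangle={}&e(z,v+h)+e(z,v-h)-e(z+h,v)-e(z-h,v)\\&-m(z+v)+m(z-v).\end{aligned} \tag{2.7}$$

Moreover, $m(z+h)-m(z)=e(z+h,h)+e(z,h)$.

Subtract (2.7) at $z=u$ from (2.7) at $z=u+h$. This expresses $2\langle\Delta_hT(u+h)-\Delta_hT(u),v\rangle$ as a signed sum of twelve terms $e(z,w)$. In each term $w\in\{h,v,v+h,v-h\}$, and the points $z$ and $z\pm w$ belong to the grid

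$$\{u+ih+jv:\ i,j\in\mathbb Z,\ |i|\le2,\ |j|\le1\}.$$

Every grid point is within $3s\le r$ of $u$ in the norm $\|\cdot\|_u$. Now $e(z,w)=d(z,z+w)^2-d(z,z-w)^2$. Therefore (2.3) and Lemma 2.1(a) give

$$|e(z,w)|\le(\|w\|/r)^p\|w\|_z^2\le2(2s/r)^pd(z,z+w)^2\le C(s/r)^ps^2.$$

Taking the supremum over $v$ proves (2.6).

*Step 2: second differences.* Fix $\xi$ with $\|\xi\|_u=1$, and let $M(s)=s^{-2}\|\Delta_{s\xi}T(u)\|_u^*$. From (2.6) and the identity

$$\Delta_{2h}T(u)=\Delta_hT(u+h)+2\Delta_hT(u)+\Delta_hT(u-h)$$

we obtain $M(s)\le M(2s)+Cr^{-p}s^{p-1}$ for $s\le r/3$. Lemma 2.1(b) gives $M(s)\le18/r$ for $r/3<s\le r$. By repeated doubling,

$$M(s)\le\frac{18}{r}+Cr^{-p}\sum_{j\ge0,\ 2^js\le r/3}(2^js)^{p-1}\le C\,\frac{\omega(s/r)}{s}.$$

Here the sum is geometric if $p<1$, and has at most $\log_2(r/s)$ terms if $p=1$. Using (2.6) once more, we get

$$\|\Delta_{s\xi}T(u+s\xi)\|_u^*\le Cs\,\omega(s/r),\qquad 0<s\le r/3.$$

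*Step 3: the remainder.* Let $Q(t)=(T(u+t\xi)-T(u))/t$. Then

$$Q(2s)-Q(s)=\frac{\Delta_{s\xi}T(u+s\xi)}{2s},$$

and $Q(s)\to T'(u)\xi$ as $s\to0$. For $t\le r/2$, telescoping gives

$$\|Q(t)-T'(u)\xi\|_u^*\le C\sum_{j\ge1}\omega(2^{-j}t/r)\le C\omega(t/r).$$

Multiplication by $t$ proves (2.5). ∎

**Theorem 2.3.** *Suppose that Assumption 2 holds and that $x^*\in D$ solves (1.3).*

(i) *If $u\in D_r$ and $\|u-x^*\|_u\le r/2$, then*

$$\|G_\alpha(u)-x^*\|_u\le C\,\Omega(\|u-x^*\|_u). \tag{2.8}$$

(ii) *There are $c_0\in(0,1/4]$ and $C_0$, depending only on $p$, with the following property. If $x^*\in D_{2r}$, then $G_\alpha$ maps the restricted domain*
$$E_\alpha=\{u\in D:\ d_\alpha(u,x^*)\le c_0r\}$$
*into itself, and for $u\in E_\alpha$*

$$d_\alpha(G_\alpha(u),x^*)\le C_0\,\Omega\big(d_\alpha(u,x^*)\big)\le\tfrac1{100}\,d_\alpha(u,x^*). \tag{2.9}$$

*In particular, Newton's method converges to $x^*$ from every point of $E_\alpha$.*

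**Proof.** Since $T(x^*)=0$,

$$g:=G_\alpha(u)-x^*=T'(u)^{-1}\big[T(x^*)-T(u)-T'(u)(x^*-u)\big].$$

So (i) follows from (2.2) and Lemma 2.2.

Let $C_0$ be twenty times the constant in (2.8), and choose $c_0\le1/4$ with $C_0\omega(c_0)\le1/100$. If $u\in E_\alpha$, then $u\in D_r$ and $\|u-x^*\|_u\le\sqrt2\,d(u,x^*)\le r/2$. By (2.8) and (2.1),

$$\|g\|_u\le\tfrac1{10}C_0\,\Omega(d(u,x^*))\le r.$$

Hence $G_\alpha(u)\in D$. Finally, (2.3) and Lemma 2.1(c) give
$$d(G_\alpha(u),x^*)\le\sqrt{3/2}\,\|g\|_{x^*}\le10\|g\|_u.\qquad\blacksquare$$

Since $d_\alpha(u,x^*)^2=\langle T_\alpha(u),u-x^*\rangle$, the residual provides a sufficient test for membership in $E_\alpha$:

$$d_\alpha(u,x^*)\le\|T_\alpha(u)\|. \tag{2.10}$$

In some directions the width of $E_\alpha$ may be only of order $\sqrt\alpha$. We show next that the iterates (1.5) nevertheless remain in these domains.

We use the following theorem of Browder [5]. If $S$ is continuous and monotone on a closed ball $B\subset X$, then there is $x\in B$ with $\langle S(x),z-x\rangle\ge0$ for all $z\in B$. If this $x$ is an interior point, then $S(x)=0$.

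**Lemma 2.4** (cf. [17]). *Let Assumption 3 hold and let $\delta/\alpha\le r$. Then (1.3) has a unique solution $x_\alpha^\delta$ in $D$. It belongs to $D_{2r}$, and its distances from $x_0$ and $\hat x$ are at most $\rho+r$.*

**Proof.** Apply Browder's theorem to $T_\alpha$ on the ball of Assumption 3, and take $z=\hat x$. Monotonicity gives
$$\langle x-x_0,x-\hat x\rangle\le(\delta/\alpha)\|x-\hat x\|.$$
With $b=\|x_0-\hat x\|/2$ and $t=\|x-(x_0+\hat x)/2\|$, this implies $t^2-b^2\le r(t+b)$. Thus $t\le b+r$, so $x$ is an interior point and has the stated properties. Uniqueness follows from (2.2). ∎

Choose the parameters

$$\alpha_0\ge\max\Big\{\frac{\|F(x_0)-y^\delta\|}{c_0r},\frac\delta r\Big\},\qquad \mu=1+\frac{c_0r}{8(\rho+r)},\qquad \alpha_k=\alpha_0\mu^{-k}, \tag{2.11}$$

and let $N$ be the largest $k$ with $\delta/\alpha_k\le r$. Put

$$a_k=d_{\alpha_k}(u_k,x_{\alpha_k}^\delta),\qquad b_k=d_{\alpha_k}(u_{k+1},x_{\alpha_k}^\delta),\qquad \sigma_k=d_{\alpha_{k+1}}(x_{\alpha_k}^\delta,x_{\alpha_{k+1}}^\delta).$$

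**Theorem 2.5.** *Suppose that Assumptions 2 and 3 hold. With the parameters (2.11), the iterates $u_0,\dots,u_{N+1}$ of (1.5) are well defined, and $u_k\in E_{\alpha_k}$ for $k\le N$. Moreover, $N\le C(1+\rho/r)\ln(\alpha_0r/\delta)$.*

**Proof.** We first derive two estimates that hold for any nonincreasing sequence with $\delta/\alpha_k\le r$. The identity $T_\beta(x_\alpha^\delta)=(1-\alpha/\beta)(x_\alpha^\delta-x_0)$ gives

$$\sigma_k^2\le\Big(\frac{\alpha_k}{\alpha_{k+1}}-1\Big)(\rho+r)\,\|x_{\alpha_k}^\delta-x_{\alpha_{k+1}}^\delta\|. \tag{2.12}$$

If $a_k\le c_0r$ and $\sigma_k\le r$, then (2.9) and Lemma 2.1(a), with base point $x_{\alpha_k}^\delta$, give

$$b_k\le C_0\Omega(a_k)\le\frac{a_k}{100},\qquad a_{k+1}\le4\sqrt{\alpha_k/\alpha_{k+1}}\;b_k+4\sigma_k. \tag{2.13}$$

Now use (2.11). By (2.10), $a_0\le c_0r$. By (2.12) and (2.2), $\sigma_k\le(\mu-1)(\rho+r)=c_0r/8$. Induction with (2.13) yields

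$$a_{k+1}\le a_k/16+4\sigma_k\le c_0r,\qquad k<N. \tag{2.14}$$

The bound for $N$ follows from $\ln\mu\ge(\mu-1)/2$. ∎

## 3. Necessity of the convergence conditions

In this section we assume only monotonicity and differentiability.

If $W$ is bounded, linear and skew-adjoint, then $F+W$ is monotone and has the same energy norms as $F$. Both sides of (1.6) are unchanged as well. For $p<1$, Assumption 2 therefore implies the hypothesis of the next theorem on $D'=D_r$, by Theorem 2.3(i). The two theorems together give the local equivalence stated in the introduction.

**Theorem 3.1.** *Let $D'\subseteq D$, $p\in(0,1]$ and $s,M>0$. Consider (1.3) with $F+W$ in place of $F$, and with data for which a given $x\in D'$ is the solution. Let $u^+$ be the Newton step from $u\in D'$. Suppose that*

$$\|u^+-x\|_{u,\alpha}\le M\|u-x\|_{u,\alpha}^{1+p}\quad\text{whenever}\quad\|u-x\|_{u,\alpha}\le s,$$

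*for all $u,x\in D'$, all $\alpha>0$ and all bounded skew-adjoint $W$. Then there is $r>0$ such that (1.6) holds for $u,u+h\in D'$ with $\|h\|\le r$. If the derivatives of $F$ are self-adjoint, the hypothesis is needed only for $W=0$.*

**Proof.** Let $h=x-u$ with $0<\|h\|\le s/\sqrt2$. Put $a=\langle F'(u)h,h\rangle$ and $W=(F'(u)^*-F'(u))/2$. For $\alpha>a/\|h\|^2$ we have $\|h\|_{u,\alpha}\le\sqrt2\|h\|\le s$.

The operator $B=F'(u)+W+\alpha I$ is self-adjoint and satisfies $\langle Bv,v\rangle=\alpha\|v\|_{u,\alpha}^2$. Also,
$$B(u^+-x)=F(x)-F(u)-F'(u)h.$$
The Cauchy–Schwarz inequality for $B$ gives

$$|\langle F(x)-F(u)-F'(u)h,h\rangle|\le\alpha M\|h\|_{u,\alpha}^{2+p}\le3M\alpha\|h\|^{2+p}.$$

As $\alpha$ decreases to $a/\|h\|^2$, the right side tends to $3M\|h\|^pa$. So $r=\min\{s/\sqrt2,(6M)^{-1/p}\}$ works. ∎

The second result shows that, without range invariance, the domains $E_\alpha$ cannot be replaced by balls of fixed radius on which the error contracts in norm.

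**Theorem 3.2.** *Suppose that there are $\rho_0>0$ and $q\in(0,1)$ such that*
$$\|G_\alpha(x_0)-x_\alpha^\delta\|\le q\|x_0-x_\alpha^\delta\|$$
*whenever $x_0,\hat x\in D$, $\|x_0-\hat x\|\le\rho_0$, $0<\alpha\le1$, $\|y^\delta-F(\hat x)\|\le\alpha\rho_0$, and (1.3) has a solution $x_\alpha^\delta\in D$. Then the range of $F'(x)$ is the same for all $x\in D$.*

**Proof.** Put $S=F+\alpha I$ and $B_u=F'(u)+\alpha I$. Given $u,x\in D$ with $\|x-u\|\le\rho_0$, take $x_0=u$, $\hat x=x$ and $y^\delta=F(x)+\alpha(x-u)$. Then $x_\alpha^\delta=x$, and the hypothesis reads

$$\|B_u^{-1}(S(x)-S(u))-(x-u)\|\le q\|x-u\|. \tag{3.1}$$

The map $S$ is open. Indeed, let $z\in D_\varepsilon$ and $\|f-S(z)\|<\alpha\varepsilon$. Browder's theorem for $S-f$ on $\overline{U(z,\varepsilon)}$ gives a point $z'$ with $\alpha\|z'-z\|\le\|f-S(z)\|$. This point is interior, so $S(z')=f$.

Fix $\bar x\in D$ and $s\in(0,\rho_0/2]$ with $\bar x\in D_{2s}$. Let $u,x\in U(\bar x,s/2)$ and $\|v\|<(1-q)s$. Consider the set of $t\in[0,1]$ for which

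$$S(z)=S(x)+tB_xv$$

has a solution $z\in\overline{U(x,s)}$. This set contains $0$, and it is closed because $S^{-1}$ is Lipschitz. By (3.1), every such solution satisfies $\|z-x\|\le\|v\|/(1-q)<s$. Since $S$ is open, the set is also open in $[0,1]$, and hence contains $1$.

For the solution $z$ with $t=1$, (3.1) gives

$$\|B_u^{-1}B_xv\|\le(1+q)(\|z-u\|+\|x-u\|)\le6s.$$

Thus $\|B_u^{-1}B_x\|\le6/(1-q)$ for all $\alpha\le1$. For any $v\in X$, the vectors $v_\alpha=B_u^{-1}B_xv$ are bounded and satisfy
$$F'(u)v_\alpha=F'(x)v+\alpha(v-v_\alpha).$$
Passing to a weak limit point as $\alpha\to0$ shows that $F'(x)v$ lies in the range of $F'(u)$. By symmetry the range is locally constant, and $D$ is connected. ∎

## 4. Error bounds under source conditions

Assumptions 2 and 3 hold in this section and the next. Put $A=F'(\hat x)$, $w=x_0-\hat x$ and $J_\alpha=\alpha(A+\alpha I)^{-1}$. Define

$$z_\alpha=J_\alpha\Big(w+\frac{y^\delta-y}{\alpha}\Big),\qquad \psi(\alpha)=\|J_\alpha w\|_{\hat x,\alpha},\qquad \eta(\alpha)=\psi(\alpha)+\frac\delta\alpha .$$

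The vector $z_\alpha$ is the error of Lavrentiev's method for the problem linearized at $\hat x$. By (2.2), $\psi(\alpha)\le\rho$ and $\|z_\alpha\|_{\hat x,\alpha}\le\eta(\alpha)$.

**Assumption 4.** *We have $\|J_\alpha w\|\le\varphi(\alpha)$ for all $\alpha>0$. Here $\varphi$ is positive, continuous and nondecreasing, $\varphi(0+)=0$, and $\varphi(\alpha)/\alpha^\nu$ is nonincreasing for some $\nu$ with $0<\nu<(1+p)/2$.*

For self-adjoint $A$ and such a $\varphi$, the bound follows by the spectral theorem from $w=\varphi(A)v$ with $\|v\|\le1$. This includes logarithmic source conditions. For general $A$, the condition $w=A^\nu v$ gives the bound with a multiple of $\alpha^\nu$, see [17]. When $p=1$, every $\nu<1$ is allowed, but the endpoint $\nu=1$ is not covered.

From now on $\alpha_0$ is fixed so that (2.11) holds for all sufficiently small $\delta$. Constants $C'$ may depend on $p,\nu,\varphi,\rho,r,\alpha_0$, but not on $\delta$, $\alpha$ or $k$.

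**Lemma 4.1.** *For $\lambda\ge1$ we have $\psi(\lambda\alpha)\le(2\lambda-1)\psi(\alpha)$. Under Assumption 4 we also have $\Omega(\psi(\alpha))\le C'\varphi(\alpha)$.*

**Proof.** The resolvent identity reads

$$J_{\lambda\alpha}w=\lambda J_\alpha w-(\lambda-1)J_{\lambda\alpha}J_\alpha w. \tag{4.1}$$

Taking the norm $\|\cdot\|_{\hat x,\lambda\alpha}$ and using (2.2) gives the first claim. For $\lambda=2$, (4.1) also gives

$$\psi(\alpha)\le\sqrt2\,\|J_\alpha w\|_{\hat x,2\alpha}\le2^{-1/2}\big(\psi(2\alpha)+\|J_\alpha w\|\big).$$

Since $\psi$ is bounded, iteration yields $\psi(\alpha)\le\sum_{j\ge0}2^{-j/2}\|J_{2^j\alpha}w\|$.

Choose $\gamma$ with $1/(1+p)<\gamma<\min\{1,1/(2\nu)\}$. Then

$$\|J_{2^j\alpha}w\|\le\min\{\rho,2^{j\nu}\varphi(\alpha)\}\le\rho^{1-\gamma}2^{j\nu\gamma}\varphi(\alpha)^\gamma ,$$

and summation gives $\psi(\alpha)\le C'\varphi(\alpha)^\gamma$. As $0<1/\gamma-1<p$, we have $\Omega(t)\le C't^{1/\gamma}$ for all $t\ge0$. The second claim follows. ∎

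**Proposition 4.2.** *If $\delta/\alpha\le r$, then*

$$\|x_\alpha^\delta-\hat x-z_\alpha\|\le C(1+\rho/r)\,\Omega(\eta(\alpha)). \tag{4.2}$$

*Moreover, there is $c_1>0$, depending only on $p$, such that $\eta(\alpha)\le c_1r$ implies $d_\alpha(x_\alpha^\delta,\hat x)\le C\eta(\alpha)\le r$.*

**Proof.** First let $\eta=\eta(\alpha)\le c_1r$, where $c_1\le1/4$, and put $x=\hat x+z_\alpha\in D_r$. By (2.3), $\|z_\alpha\|_x\le\sqrt3\,\eta\le r/2$. Lemma 2.1(c), with base point $x$, therefore gives $\|\cdot\|_x^*\le8\|\cdot\|_{\hat x}^*$.

Since $T(\hat x)+T'(\hat x)z_\alpha=0$, Lemma 2.2 yields $\|T(x)\|_x^*\le C\Omega(\eta)$. This is at most $r/4$ if $c_1$ is small enough.

Let $h=x_\alpha^\delta-x$. If $h\ne0$, put $t=\min\{1,r/\|h\|\}$. Monotonicity gives $\langle T(x+th),h\rangle\le0$, so

$$\tfrac12t^2\|h\|_x^2\le d(x,x+th)^2\le-t\langle T(x),h\rangle .$$

Thus $t\|h\|_x\le2\|T(x)\|_x^*\le r/2$, which forces $t=1$. Hence $\|h\|_x\le C\Omega(\eta)$, proving (4.2) in this case. Lemma 2.1(a), with base point $x$, gives $d(x_\alpha^\delta,\hat x)\le C\eta$. This is at most $r$ after decreasing $c_1$.

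If $\eta>c_1r$, the left side of (4.2) is at most $2(\rho+r)$, while $\Omega(\eta)\ge c_1\omega(c_1)r$. So (4.2) holds again. ∎

**Theorem 4.3.** *Suppose that Assumptions 2 and 3 hold, and use the parameters (2.11). Then, for $0\le k\le N$,*

$$\|u_{k+1}-\hat x-z_{\alpha_k}\|\le C(1+\rho/r)\,\Omega(\eta(\alpha_k))+C\,16^{-k}r. \tag{4.3}$$

*If Assumption 4 holds as well, then*

$$\|u_{k+1}-\hat x\|\le C_\varphi\,\varphi(\alpha_k)+\bar c\,\frac{\delta}{\alpha_k}. \tag{4.4}$$

*Here $C_\varphi$ is independent of $k$ and $\delta$, and $\bar c$ depends only on $p$ and $\rho/r$.*

**Proof.** Write $\eta_k=\eta(\alpha_k)$. Lemma 4.1 gives $\eta_k\le2\eta_{k+1}$.

We claim that $\sigma_k\le C\eta_{k+1}$. If $2\eta_{k+1}\le c_1r$, this follows from Proposition 4.2 and Lemma 2.1(a) with base point $\hat x$. Otherwise it follows from $\sigma_k\le r$.

By (2.14), $a_{k+1}\le a_k/16+C\eta_{k+1}$. Since $\eta_j\le2^{k-j}\eta_k$ for $j\le k$, we obtain

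$$a_k\le16^{-k}r+C\eta_k. \tag{4.5}$$

Now $\|u_{k+1}-x_{\alpha_k}^\delta\|\le b_k\le C_0\Omega(a_k)$. So (4.3) follows from (4.5), (2.1) and (4.2).

For (4.4), combine (4.3) and Lemma 4.1 with

$$\|z_\alpha\|\le\varphi(\alpha)+\frac\delta\alpha,\qquad \Omega(\eta(\alpha))\le4\Omega(\psi(\alpha))+\frac{4\delta}\alpha,\qquad 16^{-k}\le\frac{\alpha_k}{\alpha_0}\le\frac{\varphi(\alpha_k)}{\varphi(\alpha_0)}.\qquad\blacksquare$$

When the source function is a known power, $\alpha_k$ can be decreased much faster.

**Theorem 4.4.** *Suppose that Assumptions 2–4 hold with $\varphi(\alpha)=\Lambda\alpha^\nu$. Put $\alpha_*=\delta^{1/(1+\nu)}$ and $\varepsilon=\nu p/8$. There is an index $k_0$, independent of $\delta$, with the following property. Use (2.11) for $k\le k_0$, and set*
$$\alpha_{k+1}=\max\{\alpha_*,\alpha_k^{1+\varepsilon}\},\qquad k\ge k_0.$$
*Then, for small $\delta$, the iteration (1.5) is well defined, and after $n=O(\ln\ln(1/\delta))$ steps*
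$$\|u_n-\hat x\|=O\big(\delta^{\nu/(1+\nu)}\big).$$

**Proof.** Let $\delta$ be so small that $\delta/\alpha_*\le r$. For $\alpha_*\le\alpha\le1$ we have $\delta/\alpha\le\alpha^\nu$. Hence (4.2) and Lemma 4.1 give

$$\|x_\alpha^\delta-\hat x\|\le C'\alpha^\nu. \tag{4.6}$$

Also $\psi(\alpha)^2=\langle w,J_\alpha w\rangle\le\rho\Lambda\alpha^\nu$. By (4.5), $a_k\le C'\alpha_k^{\nu/2}$ during the geometric phase, as long as $\alpha_*\le\alpha_k\le1$. Therefore

$$a_k\le\alpha_k^{\nu/4}\le c_0r \tag{4.7}$$

holds at $k=k_0$, provided that $k_0$ is large and $\alpha_*\le\alpha_{k_0}$.

Suppose that (4.7) holds for some $k\ge k_0$. By (2.12) and (4.6), $\sigma_k\le C'\alpha_k^{(\nu-\varepsilon)/2}$, which is at most $r$ for large $k_0$. Moreover,
$$b_k\le C'a_k^{1+p/2}\le C'\alpha_k^{\nu/4+\varepsilon}.$$
So (2.13) gives

$$a_{k+1}\le C'\big(\alpha_k^{\nu/4+\varepsilon/2}+\alpha_k^{(\nu-\varepsilon)/2}\big).$$

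Both exponents exceed $(1+\varepsilon)\nu/4$. Thus (4.7) holds for $k+1$ if $k_0$ was chosen large enough.

The value $\alpha_*$ is reached after $O(\ln\ln(1/\delta))$ steps. From then on $a_{k+1}=b_k\le C'a_k^{1+p/2}$. After $j$ further steps, where $(1+p/2)^j\ge4$, we have $a_k\le C'\alpha_*^\nu$. Together with (4.6), this proves the theorem. ∎

## 5. Implementation of the adaptive choice rule

We apply the balancing principle of Pereverzev and Schock [15] directly to the iterates, compare [16]. The input consists of $x_0$, $y^\delta$, $\delta$, $p$, $r$ and $\rho$. Neither $\varphi$ nor $\nu$ is used. The constants $c_0$ and $\bar c$ can be traced through the proofs, and we have not tried to optimize them.

### 5.1. Algorithm

- Choose $\alpha_0$, $\mu$ and $N$ as in Section 2, and set $u_0=x_0$.
- For $k=0,\dots,N$, compute $u_{k+1}=G_{\alpha_k}(u_k)$.
- Let $s$ be the least $k\le N$ such that $\|u_{k+1}-u_{j+1}\|\le4\bar c\,\delta/\alpha_j$ for all $j=k,\dots,N$.
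- Return $u_{s+1}$.

**Theorem 5.1.** *Suppose that Assumptions 2–4 hold, and define $\alpha_\delta$ by $\alpha_\delta\varphi(\alpha_\delta)=\delta$. As $\delta\to0$, the algorithm solves $O(\ln(1/\delta))$ linear systems, and*
$$\|u_{s+1}-\hat x\|=O(\varphi(\alpha_\delta)).$$
*For $\varphi(\alpha)=\Lambda\alpha^\nu$, this is $O(\delta^{\nu/(1+\nu)})$.*

**Proof.** The number of systems is bounded in Theorem 2.5.

Let $l$ be the least $k\le N$ with $C_\varphi\varphi(\alpha_k)\le\bar c\,\delta/\alpha_k$. For small $\delta$ this index exists, since $\alpha_N\to0$ and $\delta/\alpha_N\ge r/\mu$. It is positive because $\alpha_0$ is fixed.

By (4.4), $\|u_{j+1}-\hat x\|\le2\bar c\,\delta/\alpha_j$ for $l\le j\le N$. Hence $s\le l$, and

$$\|u_{s+1}-\hat x\|\le\|u_{s+1}-u_{l+1}\|+\|u_{l+1}-\hat x\|\le6\mu\bar c\,\delta/\alpha_{l-1}.$$

If $\alpha_{l-1}\ge\alpha_\delta$, then $\delta/\alpha_{l-1}\le\varphi(\alpha_\delta)$. Otherwise, the minimality of $l$ gives
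$$\bar c\,\delta/\alpha_{l-1}<C_\varphi\varphi(\alpha_{l-1})\le C_\varphi\varphi(\alpha_\delta).\qquad\blacksquare$$

## 6. Examples

The first example satisfies Assumption 2, although range invariance fails on every ball.

**Example 6.1.** Let $X=L^2(0,1)\times L^2(0,1)$ and $(Vf)(t)=\int_0^tf(\tau)\,d\tau$. For $x=(f,g)$ put $a=Vf$ and $b=2+Vg$. On the open convex set $D=\{x:\min b>1\}$ define

$$F(x)=\big(V^*(ab),\,-\tfrac12V^*(a^2)\big).$$

This operator is compact, so (1.1) is a nonlinear system of the first kind. For $h=(h_1,h_2)$, put $a_1=Vh_1$ and $b_1=Vh_2$. Then

$$F'(x)h=\big(V^*(ba_1+ab_1),\,-V^*(aa_1)\big),\qquad \langle F'(x)h,h\rangle=\int_0^1ba_1^2\,dt .$$

Thus $F$ is monotone, and $F'(x)$ is not self-adjoint unless $a=0$. Since $\|b_1\|_\infty\le\|h\|$,

$$|\langle F(x+h)-F(x)-F'(x)h,h\rangle|=\frac12\Big|\int_0^1a_1^2b_1\,dt\Big|\le\frac12\|h\|\,\langle F'(x)h,h\rangle .$$

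So Assumption 2 holds with $p=r=1$.

We have $F'(x)h=0$ exactly when $a_1=0$ and $ab_1=0$. Hence $F'(x)$ has a nontrivial kernel if $f$ vanishes near $0$, and is injective if $f$ is a nonzero polynomial. Points of both kinds are dense in $D$.

For a bounded monotone linear operator, the closure of the range is the orthogonal complement of the kernel. Therefore even the closure of the range of $F'(x)$ varies in every ball. Assumption 1 and the center condition of [2] both fail on every ball. By Theorem 3.2, so does a uniform contraction estimate in the norm of $X$.

**Example 6.2.** Let $B$ be any bounded monotone linear operator on $X$. Let $H:X\to C[0,1]$ be bounded, linear and nonzero, and let $H^*$ be its adjoint as a map into $L^2(0,1)$. With $g(t)=t+|t|^pt$, consider

$$F(x)=Bx+H^*g(Hx),\qquad D=X.$$

We have $g'\ge1$ and $|g(t+s)-g(t)-g'(t)s|\le|s|^{1+p}$. So the left side of (1.6) is at most

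$$\|Hh\|_\infty^p\int_0^1(Hh)^2\,dt\le(\|H\|\,\|h\|)^p\langle F'(u)h,h\rangle .$$

Assumption 2 holds with $r=2^{-1/p}/\|H\|$, and Assumption 3 holds for every $x_0$ with a suitable $\rho$. No relation between the ranges of $B$ and $H^*$ is needed.

**Example 6.3.** The logarithm in Theorem 2.3 cannot be removed when $p=1$. The construction is of the kind used to disprove supremum norm estimates for differential operators [10].

In $\mathbb R^2$, let $J$ be the rotation through a right angle, and put

$$q(x)=x_1Jx,\qquad F(x)=x+q(x)\ln\|x\|,\qquad F(0)=0.$$

Then $F$ is $C^1$ and $F'(0)=I$. On a small disc $D$ about $0$ we therefore have $\langle F'(x)h,h\rangle\ge\|h\|^2/2$.

Up to an affine function of $t$, the function $\langle F(x+th),h\rangle$ equals

$$(x_1+th_1)\,\langle Jx,h\rangle\,\ln\|x+th\|.$$

This vanishes on lines through the origin. On other lines, direct differentiation shows that its second derivative is at most $3\|h\|^3$ in absolute value. Hence (1.6) holds with $p=1$ and every $r\le1/6$.

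Take $x_0=y^\delta=0$, so that $x_\alpha^\delta=0$. Then

$$G_\alpha(u)=(1+\ln\|u\|)\,(F'(u)+\alpha I)^{-1}q(u).$$

For $u=(t,0)$ and $t\downarrow0$, it follows that $\|G_\alpha(u)\|\sim t^2\ln(1/t)/(1+\alpha)$.

## References

[1] **Antonakopoulos, K. and S.J. Wright,** Accelerated second-order methods for monotone equations under higher-order smoothness, arXiv:2612.10213 (2026).

[2] **Argyros, I.K. and S. George,** Improved convergence conditions of a Lavrentiev-type method for nonlinear ill-posed equations by using restricted convergence domains, *Annales Univ. Sci. Budapest., Sect. Comp.*, **46** (2017), 355–371.

[3] **Bach, F.,** Self-concordant analysis for logistic regression, *Electron. J. Stat.*, **4** (2010), 384–414.

[4] **Bakushinsky, A. and A. Smirnova,** On application of generalized discrepancy principle to iterative methods for nonlinear ill-posed problems, *Numer. Funct. Anal. Optim.*, **26** (2005), 35–48.

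[5] **Browder, F.E.,** Nonlinear monotone operators and convex sets in Banach spaces, *Bull. Amer. Math. Soc.*, **71** (1965), 780–785.

[6] **DeVore, R.A. and G.G. Lorentz,** *Constructive Approximation*, Springer, Berlin, 1993.

[7] **George, S. and A.I. Elmahdy,** Quadratic convergence yielding iterative method for nonlinear ill-posed operator equations, *Comput. Methods Appl. Math.*, **12** (2012), 32–45.

[8] **Hofmann, B., B. Kaltenbacher and E. Resmerita,** Lavrentiev's regularization method in Hilbert spaces revisited, *Inverse Probl. Imaging*, **10** (2016), 741–764.

[9] **Kaltenbacher, B.,** Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596 (2022).

[10] **de Leeuw, K. and H. Mirkil,** A priori estimates for differential operators in $L_\infty$ norm, *Illinois J. Math.*, **8** (1964), 112–124.

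[11] **Mahale, P. and M.T. Nair,** Iterated Lavrentiev regularization for nonlinear ill-posed problems, *ANZIAM J.*, **51** (2009), 191–217.

[12] **Marteau-Ferey, U., F. Bach and A. Rudi,** Globally convergent Newton methods for ill-conditioned generalized self-concordant losses, *Advances in Neural Information Processing Systems*, **32** (2019).

[13] **Marteau-Ferey, U., D. Ostrovskii, F. Bach and A. Rudi,** Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance, *Proc. Mach. Learn. Res.*, **99** (2019).

[14] **Nesterov, Yu. and A. Nemirovskii,** *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] **Pereverzev, S. and E. Schock,** On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.*, **43** (2005), 2060–2076.

[16] **Semenova, E.V.,** Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators, *Comput. Methods Appl. Math.*, **10** (2010), 444–454.

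[17] **Tautenhahn, U.,** On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems*, **18** (2002), 191–207.
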